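# A volume law for recovering a delay kernel from one random trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a random process or field on $\mathbb R^n$ and let $\mu$ be an unknown weight supported in a bounded set $A$. Suppose that

$$K\mu(t)=\int X(t+u)\,\mu(du)$$

is known on a bounded set $B$. We assume that $X$ is admissible of order $s$, a condition on its Fourier coefficients. It holds for Gaussian fields whose covariance form is locally equivalent to the squared $H^{-s}$-norm, and for a large class of Lévy noises.

If $A$ is compact, $B$ is open and $|A|<|B|$, then $K$ is almost surely injective. Its inversion loses $s$ derivatives and a factor $\exp(\gamma(\log|\xi|)^{1/(n+1)})$ at frequency $\xi$. In the Gaussian case this factor is optimal up to the value of $\gamma$. If $A$ is open, $B$ is compact and $|A|>|B|$, then almost surely every smooth function on $B$ is an output and the kernel of $K$ has infinite dimension.

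For a stationary affine stochastic delay equation with memory $r$, the empirical covariance operator therefore has its limiting degree of ill-posedness at every fixed horizon $T>r$, up to an arbitrarily small loss. Its injectivity, a question of Reiß, is decided for all $T$.

The method also applies to $M\times p$ Toeplitz matrices $\mathbf X$ generated by i.i.d. standardised variables with a finite third moment. If $p/M$ has a limit in $(0,1)$, the least eigenvalue of $\mathbf X^\top\mathbf X/M$ is $\exp(-\Theta(\sqrt{\log M}))$ with probability tending to one.

## 1 Introduction

A linear system with memory responds to an input by a weighted mean over its past. In discrete time the number of observations needed to learn the weights is found by counting: $p$ unknowns require $p$ equations. In continuous time both numbers are infinite, and for deterministic inputs there is no such rule. For $X(t)=e^{-t^2}$ the output on any interval determines a compactly supported weight, whereas for $X(t)=\sin t$ no observation does.

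We show that rough random inputs restore the counting rule, with volume in place of cardinality. Moreover, any surplus of volume makes the problem almost as stable as it is with unlimited data.

### The identification problem

Reiß (2002) studies the stationary solution of the affine stochastic delay differential equation

$$dX(t)=\Big(\int_{-r}^0X(t+u)\,a(du)\Big)dt+dW(t). \tag{1.1}$$

His estimators invert the empirical covariance operator $Q_T$, given by

$$\langle Q_T\mu,\mu\rangle=\int_0^T\Big(\int_{-r}^0X(t+u)\,\mu(du)\Big)^2dt .$$

As $T\to\infty$, this form divided by $T$ tends to one that is equivalent to $\|\mu\|_{H^{-1}}^2$. This degree of ill-posedness produces the minimax rate $T^{-\beta/(2\beta+3)}$ for weight functions in $H^\beta$.

For fixed $T$ he proves that $Q_T$ is almost surely definite on any given finite-dimensional space (Proposition 8). He asks whether it is injective on all weights (Remarks 7). In Brownian terms, the question is whether the unit segments of one path on $[0,T]$ span a dense subspace of $C([0,1])$.

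Estimation needs more than injectivity, namely a bound on the inverse. It is also natural to allow gaps in the lags and in the observations, and to pass to spatial data. We therefore study $K$ for general sets $A,B\subset\mathbb R^n$.

Qualitative identifiability conditions in related models are given by Hooker (2013) and, for finitely many known lags, by Boussard, Debouchage and Saulus (2026). The closest quantitative work is that of Onatski and Kargin (2024) on the discrete analogue of $Q_T$, the Gram matrix of a rectangular Gaussian Toeplitz matrix. They show that its normalised least eigenvalue tends to zero faster than any power of the logarithm. Their simulations suggest a polynomial rate, and they ask for the precise rate and for non-Gaussian entries.

### The main results

For admissible inputs (Definition 1), Theorems 1 and 2 give the two sides of the volume law: stable inversion when $|A|<|B|$, and solvability with an infinite-dimensional kernel when $|A|>|B|$. The set of smaller volume is assumed compact and the other bounded and open. Shape and connectedness play no role, as in the density theorems of Landau (1967). Theorem 3 shows that the loss in the stability estimate has the right order for Gaussian inputs.

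For (1.1) and every fixed $T>r$ we obtain, almost surely and for all $\varepsilon>0$,

$$\|\mu\|^2_{H^{-1-\varepsilon}}\lesssim\langle Q_T\mu,\mu\rangle\lesssim\|\mu\|^2_{H^{-1+\varepsilon}} .$$

It follows that a regression on such a trajectory with vanishing noise attains the exponent $\beta/(2\beta+3)$, up to $\varepsilon$, on a fixed time interval. Theorem 4 answers both questions of Onatski and Kargin for aspect ratios below one, up to the constant in the exponent. The rate is not polynomial.

The case $|A|=|B|$ is settled here only for two intervals and Brownian noise (Proposition 3).

### A guide to the proofs

Near a given frequency, $K$ is represented by a square matrix of size of order $L^n$, with Fourier coefficients of $X$ on its diagonal. Its determinant is rarely very small.

The main idea is that one almost annihilated weight generates many others, because $K$ commutes with filters of short support and the surplus of volume leaves room for them. One bad weight thus forces $L^n$ singular values below $e^{-L}$, an event of probability at most $\exp(-cL^{n+1})$.

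Section 2 describes the inputs and Section 3 contains this local argument. Section 4 proves the volume law. Sections 5 and 6 treat delay equations and Toeplitz matrices.

### Notation

For a set, $|A|$ is its Lebesgue measure. For a vector, $|x|$ is the maximum norm, $|x|_2$ the Euclidean norm, and $\langle x\rangle=1+|x|$. We put $e_\xi(t)=e^{2\pi i\xi\cdot t}$ and $\hat u(\xi)=\int e_{-\xi}u$. Further,

$$\Gamma(k,R)=\{j\in\mathbb Z^n:|j-k|\le R\},\qquad \ell(\xi)=(\log(e+|\xi|))^{1/(n+1)},$$

$$\|u\|_{\tau,\gamma}^2=\int\langle\xi\rangle^{2\tau}e^{2\gamma\ell(\xi)}|\hat u(\xi)|^2\,d\xi .$$

This norm lies between those of $H^{\tau-\varepsilon}$ and $H^{\tau+\varepsilon}$, up to constants, for every $\varepsilon>0$. Dilations change it to an equivalent norm. For $u$ supported in a fixed compact subset of an open unit cube, the integral may be replaced by a sum over $\mathbb Z^n$.

The norm of $H^\tau(B)$ is the infimum over all extensions, and is infinite if there is none. Constants hidden in $\lesssim$ in almost sure statements may depend on the trajectory. The sets $A$ and $B$ are always nonempty.

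## 2 Admissible inputs

We only require that the Fourier coefficients of the input are neither too large nor too concentrated.

**Definition 1.** A real random distribution $f_0$ on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ is a *model of order $s$* if the variables $z_k=\langle k\rangle^s\hat f_0(k)$ have the following properties.

* **(A1)** Almost surely $|z_k|\lesssim\log(e+|k|)$.
* **(A2)** There is a constant $C$ such that, for $R\ge2$ and $|k|>R$, the complex vector $(z_j)_{j\in\Gamma(k,R)}$ has a density bounded by $\exp(CR^n\log R)$.

A random distribution $X$ on an open set $D\subset\mathbb R^n$ is *admissible of order $s$* if the following holds for every compact subset of $D$. After a translation and dilation that put this subset inside an open unit cube, $X$ can be realised near it as $f_0+f_1$. Here the law of $f_0$ is absolutely continuous with respect to that of a model of order $s$, and $f_1\in H^{s'}(\mathbb T^n)$ for some $s'>s$. The dependence between $f_0$ and $f_1$ is arbitrary.

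**Definition 2.** A centred real Gaussian distribution $X$ on $D$ is *Gaussian of order $s$* if $\operatorname{Var}\langle X,\phi\rangle\asymp\|\phi\|^2_{H^{-s}}$ for test functions supported in any fixed compact subset of $D$.

Examples are white noise ($s=0$), Brownian motion on $(0,\infty)$ ($s=1$), and stationary fields with spectral density of order $\langle\xi\rangle^{-2s}$. The stationary solution of (1.1), extended to $\mathbb R$, is of the last kind with $s=1$ (Reiß 2002, (2.3.16)).

**Proposition 1.** *The following inputs are admissible.*

1. *Gaussian distributions of order $s$, with order $s$.*
2. *Lévy white noise whose characteristic exponent satisfies $\operatorname{Re}\Psi(u)\ge c|u|^\alpha-C$ for some $c>0$ and $\alpha\in(0,2]$, with order $0$.*
3. *Lévy processes $Z$ with such an exponent, and stationary solutions of (1.1) with $Z$ in place of $W$, with order $1$.*

*Proof.* 1. Choose a relatively compact open set $D'\subset D$ containing the given compact set, and rescale so that its closure lies in the open unit cube. Let $Y$ be the periodic Gaussian field with $\operatorname{Var}\langle Y,\phi\rangle=\sum_k\langle k\rangle^{-2s}|\hat\phi(k)|^2$.

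For small $c>0$ the form $\operatorname{Var}\langle X,\phi\rangle-c^2\operatorname{Var}\langle Y,\phi\rangle$ is nonnegative on $C_c^\infty(D')$. It is thus the covariance of a Gaussian distribution $X_0$, which we take independent of $Y$. Put $f_0=cY+\chi X_0$ and $f_1=0$, where $\chi\in C_c^\infty(D')$ equals one near the compact set. By construction,

$$\text{the covariance operator of }(\operatorname{Re}z_k,\operatorname{Im}z_k)\text{ lies between }c'I\text{ and }C'I \tag{2.1}$$

when $k$ runs through an open half-space through the origin. This gives (A2), and (A1) follows by Borel–Cantelli.

2. Let $f_0$ be the noise on the unit cube. The finitely many jumps larger than one contribute a bounded amount to $z_k$. The rest has exponential moments uniformly in $k$, which gives (A1).

Let $\Gamma=\Gamma(k,R)$ with $|k|>R$, and $p=\operatorname{Re}\sum_{j\in\Gamma}\theta_je_j$. Then $\|p\|_2^2=|\theta|_2^2/2$ and $\|p\|_\infty^2\le\#\Gamma\,|\theta|_2^2$, so that

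$$\int|p|^\alpha\ge\|p\|_2^2\,\|p\|_\infty^{\alpha-2}\ge\frac{|\theta|_2^\alpha}{2\,\#\Gamma}.$$

The characteristic function of $(z_j)_{j\in\Gamma}$ is therefore bounded by $\exp(C-c|\theta|_2^\alpha/(2\#\Gamma))$. Its integral is at most $(C'\#\Gamma)^{C'\#\Gamma}$, which proves (A2).

3. On $(0,1)$ take $f_0(t)=Z(t)-Z(0)-t(Z(1)-Z(0))$. For $k\ne0$ we have $\hat f_0(k)=(2\pi ik)^{-1}\int_0^1e_{-k}\,dZ$, so part 2 applies. The remainder is smooth after a cut-off.

In particular $Z\in H^{1/3}_{loc}$. A stationary solution differs from $Z$ by a locally Lipschitz function, so it lies in $H^{1/3}_{loc}$, and so does its drift. Hence $X-Z\in H^{4/3}_{loc}$. ∎

## 3 The local problem

In this section we work on $\mathbb T^n$ with convolutions $f*\nu$. We fix a compact set $A\subset(-\frac12,\frac12)^n$ and an open set $B\subset\mathbb T^n$ with $|A|<|B|$. Constants depend only on $A$ and $B$ unless stated otherwise.

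### 3.1 A square matrix with random diagonal

Divide the torus into congruent cells with sides $1/q_1,\dots,1/q_n$, where the $q_i$ are distinct primes. For small $\delta>0$ and large $q_i$ there are two sets $A'$ and $B'$, each a union of the same odd number $2J+1$ of cells, such that

$$A+[-\delta,\delta]^n\subset A'\cap(-\tfrac12,\tfrac12)^n,\qquad B'+[-\delta,\delta]^n\subset B. \tag{3.1}$$

This is the only place in this section where $|A|<|B|$ is used. With $v=(1,\dots,1)$ put

$$S=\{jv+k:\ |j|\le J,\ k\in q_1\mathbb Z\times\dots\times q_n\mathbb Z\}.$$

The next lemma is the classical construction of exponential bases from lattice cosets (Kohlenberg 1953; Bezuglaya and Katsnelson 1993).

**Lemma 1.** *For $E=A'$ and for $E=B'$, the map $u\mapsto\hat u|_S$ is an isomorphism from $L^2(E)$ onto $\ell^2(S)$.*

*Proof.* Write $E=\bigcup_i(a_i+Q)$, with $Q$ the cell at the origin. For $k\in\prod q_i\mathbb Z$,

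$$\hat u(jv+k)=\int_Qe_{-k}(t)\,e_{-jv}(t)\sum_ie_{-v}(a_i)^j\,u(a_i+t)\,dt .$$

The numbers $e_{-v}(a_i)$ are distinct by the Chinese remainder theorem, so the Vandermonde matrix $(e_{-v}(a_i)^j)$ is invertible. The functions $e_k$ form an orthogonal basis of $L^2(Q)$, and the claim follows. ∎

For $x\in S$, let $\psi^E_x\in L^2(E)$ be the function whose Fourier coefficients on $S$ are one at $x$ and zero elsewhere. Given $\Gamma=\Gamma(k_0,R)$ and $z\in\mathbb C^\Gamma$, put $\Lambda=S\cap\Gamma$, $f_z=\sum_{k\in\Gamma}z_ke_k$ and

$$H(z)=\big(\langle f_z*\psi^{A'}_y,\psi^{B'}_x\rangle_{L^2}\big)_{x,y\in\Lambda}.$$

This matrix is linear in $z$. By Lemma 1 and Parseval's identity,

$$\|H(z)\|\lesssim|z|,\qquad H(z)=\operatorname{diag}(z_x)_{x\in\Lambda}+G(z), \tag{3.2}$$

where $G(z)$ depends only on the coordinates $z_k$ with $k\notin S$.

Fourier coefficients of real inputs obey a symmetry. For $k^*\in\prod q_i\mathbb Z$ let $V$ be the real space of all $z\in\mathbb C^\Gamma$ with $z_{k^*-k}=\overline{z_k}$ whenever both indices lie in $\Gamma$. We equip it with Lebesgue measure in the free real and imaginary parts. If no such pair of indices exists, then $V=\mathbb C^\Gamma$.

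The following estimate averages over the diagonal, as is done for random Schrödinger operators by Wegner (1981) and by Aizenman and Molchanov (1993).

**Lemma 2.** *For $U\ge1$ and $\eta>0$,*

$$\operatorname{vol}\{z\in V:\ |z|\le U,\ |\det H(z)|\le\eta\}\le\eta^{1/4}(4U)^{2\#\Gamma}.$$

*Proof.* We integrate $|\det H|^{-1/4}$, with each free coordinate ranging over $[-U,U]$. Let $x\in\Lambda$. Since $k^*-S=S$, the variable $\operatorname{Re}z_x$ occurs only in the diagonal entry $x$ and possibly in the diagonal entry $k^*-x$. The determinant is therefore a polynomial of degree one or two in this variable. Its leading coefficient is the complementary principal minor.

A monic polynomial $p$ of degree one or two satisfies $\int_{-U}^U|p|^{-1/4}\le4U$. Integrating over $\operatorname{Re}z_x$ thus replaces the determinant by that minor, at the cost of a factor $4U$. Repeat until no index is left. Each remaining coordinate contributes $2U$, and Markov's inequality finishes the proof. ∎

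### 3.2 One bad weight forces a small determinant

Fix an integer $\lambda$ so large that $\kappa=\lambda\lceil1/\delta\rceil$ satisfies

$$\lambda\ge n\log\kappa+4n+6,$$

and put $\varepsilon_0=(3\kappa)^{-n}/200$. For an integer $L$ we take $R=\kappa L$ and $\Gamma=\Gamma(k_0,R)$, so that $\#\Gamma\le(3\kappa L)^n$. We call $z\in\mathbb C^\Gamma$ *regular* if

$$|\det H(z)|\ge\exp(-L^{n+1}/2).$$

Let $z$ be a random vector in $V$ with density at most $\exp(L^{n+1}/32)$. For large $L$, Lemma 2 gives

$$\mathbb P\big(|z|\le e^{3\varepsilon_0L},\ z\text{ not regular}\big)\le\exp(-L^{n+1}/16). \tag{3.3}$$

The next statement is deterministic and is the core of the paper.

**Proposition 2.** *For every $m\ge1$ there is $L_m$ such that the following holds for all $L\ge L_m$ and $k_0\in\mathbb Z^n$. Let $f$ be a periodic distribution such that*

1. *$|\hat f(k)|\le e^{\varepsilon_0L}\langle k-k_0\rangle^m$ for all $k$;*
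2. *some regular $z$ satisfies $|\hat f(k)-z_k|\le e^{-2L}$ for all $k\in\Gamma$.*

*Let $\nu$ be a distribution supported in $A$ with a peak at $k_0$, in the sense that*

$$|\hat\nu(k)|\le|\hat\nu(k_0)|\,\langle k-k_0\rangle^m\quad\text{for all }k\in\mathbb Z^n. \tag{3.4}$$

*Then every periodic distribution $h$ that equals $f*\nu$ on $B$ satisfies*

$$|\hat\nu(k_0)|\le e^{\lambda L}\sup_k|\hat h(k)|\,\langle k-k_0\rangle^{-m}.$$

*Proof.* Normalise $\hat\nu(k_0)=1$, and suppose that $|\hat h(k)|\le e^{-\lambda L}\langle k-k_0\rangle^m$ for all $k$. We show that $z$ cannot be regular. All estimates below hold for $L\ge L_m$.

*Step 1: a space of filters.* Let $\varphi$ be the spline supported in $[-\delta/2,\delta/2]^n$ with

$$\hat\varphi(\xi)=\prod_{i=1}^n\Big(\frac{\sin(\pi\delta\xi_i/(\lambda L))}{\pi\delta\xi_i/(\lambda L)}\Big)^{\lambda L}. \tag{3.5}$$

For a polynomial $P$ of degree at most $L$ in each variable, define $\varphi_P$ by

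$$\hat\varphi_P(\xi)=P\big((\xi-k_0)/L\big)\,\hat\varphi(\xi-k_0).$$

This is a modulated combination of derivatives of $\varphi$, so it is supported in the same cube. Assume that the absolute values of the coefficients of $P$ sum to one. Then $|\hat\varphi_P|\le\kappa^{nL}$ on $\Gamma$. For $j=|k-k_0|>R$ we use $\lambda L/\delta\le R$ to get

$$|\hat\varphi_P(k)|\le(j/L)^{nL}\Big(\frac R{\pi j}\Big)^{\lambda L}\le e^{-(4n+6)L}(R/j)^L .$$

Put $u=\nu*\varphi_P$, which is supported in $A'$. By (3.4) and assumption 1,

$$\Big(\sum_{k\notin\Gamma}(1+|\hat f(k)|)^2|\hat u(k)|^2\Big)^{1/2}\le e^{-(4n+4)L}. \tag{3.6}$$

In particular $u\in L^2(A')$. By (3.1) we have $f*u=h*\varphi_P$ on $B'$. The bound on $\hat h$ and the choice of $\lambda$ then give

$$\|f*u\|_{L^2(B')}\le\|h*\varphi_P\|_{L^2(\mathbb T^n)}\le e^{-(4n+4)L}. \tag{3.7}$$

*Step 2: no filter makes the weight too small.* Regard $\nu$ and $u$ as supported in the unit cube of $\mathbb R^n$. Their Fourier transforms are entire. For $\zeta\in\mathbb C^n$ with $|\zeta_1|=\dots=|\zeta_n|=1$ we have

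$$|P(\zeta)|\,|\hat\nu(k_0+L\zeta)\hat\varphi(L\zeta)|=|\hat u(k_0+L\zeta)|\le e^{\pi nL}\|u\|_{L^2}.$$

Take logarithms and average over $\zeta$. By subharmonicity in each variable, the second factor contributes at least $\log|\hat\nu(k_0)\hat\varphi(0)|=0$.

The inequality of Mahler (1962) states that the sum of the absolute coefficients of $P$ is at most $2^{nL}$ times the exponential of the mean of $\log|P(\zeta)|$. As $\pi+\log2<4$, we conclude that

$$\|u\|_{L^2}\ge e^{-4nL}. \tag{3.8}$$

*Step 3: small singular values.* Put $w_P=(\hat u(y))_{y\in\Lambda}$ and $u_\Lambda=\sum_{y\in\Lambda}\hat u(y)\psi_y^{A'}$. Lemma 1, (3.6) and (3.8) yield

$$\|u-u_\Lambda\|_{L^2}\lesssim e^{-(4n+4)L},\qquad|w_P|_2\gtrsim e^{-4nL}.$$

Let $z^0=\hat f|_\Gamma$, so that $|z^0|\le e^{2\varepsilon_0L}$. By Lemma 1 for $B'$, (3.6) and (3.7),

$$\begin{aligned}|H(z^0)w_P|_2&\lesssim\|f_{z^0}*u_\Lambda\|_{L^2(B')}\\&\le\|f*u\|_{L^2(B')}+\|(f-f_{z^0})*u\|_{L^2}+|z^0|\,\|u-u_\Lambda\|_{L^2}\lesssim e^{-(4n+3)L}.\end{aligned}$$

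Since $\|H(z)-H(z^0)\|\lesssim e^{-2L}$, it follows that $|H(z)w_P|_2\le e^{-L}|w_P|_2$.

The map $P\mapsto w_P$ is linear and, by the lower bound on $|w_P|_2$, injective. Hence $H(z)$ has at least $(L+1)^n$ singular values not exceeding $e^{-L}$. By (3.2) the others are at most $e^{3\varepsilon_0L}$. Therefore

$$\log|\det H(z)|\le-L^{n+1}+3\varepsilon_0L(3\kappa L)^n<-L^{n+1}/2,$$

and $z$ is not regular. ∎

**Remark.** It is classical that a short exact null vector of a Hankel matrix can be shifted to give further null vectors (Heinig and Rost 1984). Proposition 2 is a stable version of this fact that is localised in frequency.

## 4 The volume law

We now apply the local estimate at all high frequencies, with $L$ proportional to $\ell$. Duality then gives the other side of the threshold.

### 4.1 Stable inversion

**Theorem 1.** *Let $X$ be admissible of order $s$ on $D$. Let $A$ be compact and $B$ bounded and open, with $A+B\subset D$ and $|A|<|B|$. There is a deterministic $\gamma>0$ such that almost surely, for every $\tau\in\mathbb R$,*

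$$\|\mu\|_{\tau-s,-\gamma}\lesssim\|K\mu\|_{H^\tau(B)}\quad\text{for all distributions $\mu$ supported in }A. \tag{4.1}$$

*In particular $K$ is almost surely injective.*

*Proof.* Shrink $B$ so that $A+\overline B\subset D$, and use the representation $f=f_0+f_1$ near this set. After reflecting $\mu$ and translating the two sets, we are in the setting of Section 3, with $K\mu$ replaced by $f*\nu$.

Choose $\rho>0$ and an open set $B^-$ such that $A^+=A+[-\rho,\rho]^n$ lies in the open unit cube, $B^-+[-\rho,\rho]^n\subset B$, and $|A^+|<|B^-|$. We use the constants of Section 3 for the pair $(A^+,B^-)$.

*Step 1: all high frequencies are regular.* Put $L(k)=\lceil C_0\ell(k)\rceil$ with $C_0^{n+1}=16(n+1)$, and $\gamma=\lambda C_0$. Let $z^{(k)}$ be the restriction of $\langle k\rangle^s\hat f_0$ to $\Gamma(k,\kappa L(k))$.

If $f_0$ is a model, then for large $|k|$ this vector has a density bounded by $\exp(O(L^n\log L))$, by (A2). The bound (3.3) is at most $(e+|k|)^{-n-1}$, which is summable. By (A1) and Borel–Cantelli, almost surely $z^{(k)}$ is regular for all large $|k|$. This conclusion and (A1) persist under an absolutely continuous change of law.

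On $\Gamma(k,\kappa L(k))$ we have $\langle k\rangle^s|\hat f_1|\lesssim|k|^{s-s'}=o(e^{-2L(k)})$. Moreover, for all $j$,

$$\langle k\rangle^s|\hat f(j)|\lesssim\langle j-k\rangle^{|s|+1}\log(e+|k|).$$

Fix $\tau$ and put $m=|\tau|+|s|+n+2$. We have shown that there is a finite $N_0$ such that $\langle k\rangle^sf$ satisfies the assumptions of Proposition 2 at every $k$ with $|k|>N_0$.

*Step 2: the estimate up to finitely many coefficients.* Let $\nu$ be smooth and supported in $A^+$, and let $h=f*\nu$ on $B^-$. Given $j\in\mathbb Z^n$, choose $k_0$ maximising $|\hat\nu(k)|\langle k-j\rangle^{-m}$. As $\langle k-j\rangle\le\langle k-k_0\rangle\langle k_0-j\rangle$, the point $k_0$ is a peak, and

$$|\hat\nu(j)|\le|\hat\nu(k_0)|\,\langle k_0-j\rangle^{-m}. \tag{4.2}$$

The weight $\omega(k)=\langle k\rangle^{\tau-s}e^{-\gamma\ell(k)}$ satisfies $\omega(j)\lesssim\omega(k_0)\langle k_0-j\rangle^{|\tau|+|s|+1}$. We apply Proposition 2 when $|k_0|>N_0$, and obtain in either case

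$$\omega(j)|\hat\nu(j)|\lesssim\sup_k\frac{\langle k\rangle^\tau|\hat h(k)|}{\langle k-j\rangle^{n+1}}+\langle j\rangle^{-n-1}\max_{|k|\le N_0}|\hat\nu(k)| .$$

Squaring and summing over $j$ gives

$$\|\nu\|_{\tau-s,-\gamma}\lesssim\|h\|_{H^\tau}+\max_{|k|\le N_0}|\hat\nu(k)|. \tag{4.3}$$

By mollification and Fatou's lemma, (4.3) also holds for every distribution $\nu$ supported in $A$ and every $h$ equal to $f*\nu$ on $B$.

*Step 3: removal of the last term.* Suppose that $\nu\ne0$ is supported in $A$ and $f*\nu=0$ on $B$. The functions $\nu*\phi$ with $\phi\in C_c^\infty((-\rho,\rho)^n)$ are supported in $A^+$, and their outputs vanish on $B^-$. They form an infinite-dimensional space, because $\hat\nu$ is a nonzero entire function. This contradicts (4.3) with $h=0$. So $K$ is injective.

If (4.1) failed, there would be $\nu_i$ supported in $A$ with $\|\nu_i\|_{\tau-s,-\gamma}=1$ and $\|f*\nu_i\|_{H^\tau(B)}\to0$. Every weak limit point is annihilated on $B$ and hence vanishes. Thus $\hat\nu_i(k)\to0$ for each $k$, which contradicts (4.3). ∎

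### 4.2 Solvability

**Theorem 2.** *Let $X$ be admissible of order $s$ on $D$. Let $A$ be bounded and open and $B$ compact, with $A+B\subset D$ and $|A|>|B|$. There is a deterministic $\gamma$ such that almost surely the following statements hold.*

1. *For every $\tau$ and every $F$ with $\|F\|_{\tau+s,\gamma}<\infty$, some $\mu\in H^\tau$ with compact support in $A$ satisfies $K\mu=F$ near $B$.*
2. *The functions $\mu\in C_c^\infty(A)$ with $K\mu=0$ near $B$ form an infinite-dimensional space.*

*Proof.* Choose an open set $A_0$ with $|A_0|>|B|$ and a function $\chi\in C_c^\infty(A)$ equal to one on $A_0$. Choose a compact neighbourhood $B_1$ of $B$ with $|B_1|<|A_0|$ and $B_1+\operatorname{supp}\chi\subset D$. Theorem 1 for the pair $(B_1,A_0)$ gives, for $\nu\in C_c^\infty(\operatorname{int}B_1)$,

$$|\langle F,\nu\rangle|\le\|F\|_{\tau+s,\gamma}\|\nu\|_{-\tau-s,-\gamma}\lesssim\|F\|_{\tau+s,\gamma}\|\chi K\nu\|_{H^{-\tau}} .$$

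By the Hahn–Banach theorem there is $\mu_0\in H^\tau$ with $\langle F,\nu\rangle=\langle\chi\mu_0,K\nu\rangle$ for all such $\nu$. The bilinear form $\langle\mu,K\nu\rangle=\langle X,\mu*\nu\rangle$ is symmetric. Hence $\mu=\chi\mu_0$ satisfies $K\mu=F$ on $\operatorname{int}B_1$.

For the second statement take a smooth $F\ne0$ supported in $\operatorname{int}B_1\setminus B$. Then $\mu\ne0$ and $K\mu=0$ near $B$. The convolutions of $\mu$ with test functions supported close to the origin form the required space. ∎

### 4.3 Optimality of the loss

The loss in (4.1) is caused by rare cubes of frequencies on which all coefficients of the input are small.

**Theorem 3.** *Let $X$ be Gaussian of order $s$ on $D$. Let $A$ be compact with nonempty interior and $B$ bounded and open, with $A+\overline B\subset D$. There is $\gamma_0>0$ such that almost surely (4.1) with $\gamma=\gamma_0$ fails for every $\tau$.*

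*Proof.* Use the model $f=f_0$ from Proposition 1, and the reduction to $f*\nu$ as before. Let $A$ contain a cube of side $\delta$, and put $R=\lceil1/\delta\rceil L$. Call $\Gamma(k,R)$ a *hole* if $|z_j|\le e^{-L}$ on it.

Inspect adjacent disjoint cubes $\Gamma_1,\Gamma_2,\dots$ of this size along the positive first axis. By (2.1), conditionally on the earlier cubes, the coefficients in $\Gamma_i$ are Gaussian with covariance between $c'I$ and $C'I$. Their conditional mean $b_i$ satisfies $\mathbb E|b_i|_2^2\lesssim L^n$. When $|b_i|_2^2\le L^{n+1}$, the conditional probability of a hole is at least $\pi_L=\exp(-CL^{n+1})$.

Consider the first $\lceil\pi_L^{-2}\rceil$ cubes. By Markov's inequality, the bound on $b_i$ holds for at least half of them, except with probability $O(1/L)$. Successive conditioning shows that the probability of finding no hole is at most

$$O(1/L)+(1-\pi_L)^{\pi_L^{-2}/2}\longrightarrow0 .$$

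So almost surely, for infinitely many $L$, there is a hole whose centre satisfies $\ell(k)\le C_1L$.

For such a hole let $\nu$ be a translate into $A$ of $e_k\varphi$, where $\varphi$ is the spline (3.5) with $\lambda=1$. Then $|\hat\nu|\le|\hat\nu(k)|=1$, and $|\hat\nu(j)|\le e^{-L}(R/|j-k|)^L$ outside the hole. With (A1) we obtain

$$\|f*\nu\|_{H^\tau}\lesssim\langle k\rangle^{\tau-s}L^{O(1)}e^{-L},\qquad\|\nu\|_{\tau-s,-\gamma_0}\gtrsim\langle k\rangle^{\tau-s}e^{-\gamma_0C_1L}.$$

It suffices to take $\gamma_0=1/(2C_1)$. ∎

## 5 Delay equations on a fixed horizon

We return to the empirical covariance operator and draw a statistical consequence.

### 5.1 The empirical covariance operator

Let the lag set $A$ and the observation set $B$ be finite unions of nondegenerate compact intervals. For a measure $\mu$ on $A$ put $\langle Q_B\mu,\mu\rangle=\int_B|K\mu|^2$. The operator $Q_T$ corresponds to $A=[-r,0]$ and $B=[0,T]$.

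**Corollary 1.** *Let $X$ be a stationary solution of (1.1), driven by Brownian motion or by a Lévy process as in Proposition 1. If $|A|<|B|$, then almost surely, for every $\varepsilon>0$,*

$$\|\mu\|_{H^{-1-\varepsilon}}^2\lesssim\langle Q_B\mu,\mu\rangle\lesssim\|\mu\|^2_{H^{-1+\varepsilon}}$$

*for all measures $\mu$ on $A$. If $|A|>|B|$, then almost surely $Q_B$ vanishes on an infinite-dimensional space of smooth weights.*

*Proof.* Apply Theorem 1 with the interior of $B$, and Theorem 2 with the interior of $A$. The upper bound follows from $|\hat f(k)|\lesssim\langle k\rangle^{-1}\log(e+|k|)$. ∎

In the Brownian case the lower bound is false for $\varepsilon=0$, however large $B$ is, by Theorem 3.

At $T=r$ there is no room for filters, but a symmetry can be used instead.

**Proposition 3.** *Let $X$ be a Brownian motion on $[0,2r]$ with any starting point. Almost surely no nonzero real measure $\mu$ on $[0,r]$ satisfies $K\mu=0$ on $[0,r]$.*

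*Proof.* Write $\tilde\mu(\theta)=\int e^{\theta u}\mu(du)$ and fix $\theta\in\mathbb R$. Adding $y(e^{\theta t}-1)$ to a path adds $y\,\Pi(\mu,\nu)$ to the symmetric form $\langle K\mu,\nu\rangle$, where

$$\Pi(\mu,\nu)=\tilde\mu(\theta)\tilde\nu(\theta)-\tilde\mu(0)\tilde\nu(0).$$

Null vectors belonging to different values of $y$ are thus orthogonal for $\Pi$. Since $\Pi$ has rank at most two, at most two values of $y$ admit a null vector with $\Pi(\mu,\mu)\ne0$.

The paths admitting such a null vector form a countable union of closed sets, by weak compactness of balls of measures. By Fubini's theorem and the Cameron–Martin theorem they have probability zero.

So almost surely every null vector satisfies $\tilde\mu(\theta)^2=\tilde\mu(0)^2$ for all rational $\theta$. Then $\tilde\mu$ is constant and $\mu=c\delta_0$. As $X$ does not vanish identically on $[0,r]$, we get $c=0$. ∎

The stationary solution of (1.1) is locally equivalent in law to Brownian motion with an independent starting point (Reiß 2002, Theorem 2). Hence $Q_T$ is almost surely injective on measures if $T\ge r$, and almost surely not injective if $T<r$.

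Likewise, by Theorems 1 and 2, Proposition 3 and the Hahn–Banach theorem, the unit segments of a Brownian path on $[0,T]$ span a dense subspace of $C([0,1])$, or of $L^2([0,1])$, with probability one if $T\ge2$ and with probability zero if $1<T<2$.

### 5.2 Estimation with small noise

Let $X$ be as in Corollary 1. Suppose that we observe $X$ on $[-r,T]$ together with

$$dY(t)=\Big(\int_{-r}^0X(t+u)g(u)\,du\Big)dt+\sigma\,d\widetilde W(t),\qquad0\le t\le T,$$

where $\widetilde W$ is a Brownian motion independent of $X$. The function $g$ lies in the unit ball of $H^\beta([-r,0])$, with $\beta>0$.

**Corollary 2.** *Let $T>r$ be fixed and $\varepsilon>0$. There are estimators $g_\sigma$ such that almost surely, uniformly in $g$ and $\sigma\le1$,*

$$\|g_\sigma-g\|_{L^2}\lesssim(\sigma^2)^{\beta/(2\beta+3)-\varepsilon}.$$

*For $T<r$ and almost every $X$, the conditional law of $Y$ does not determine $g$.*

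*Proof.* Fix $\eta>0$ and let $g_\sigma$ minimise $\|Y'-Kg\|_{H^{-1/2-\eta}((0,T))}$ over the ball. White noise has finite norm in this space. Hence $v=g_\sigma-g$, extended by zero, satisfies $\|v\|_{H^{-3/2-2\eta}}\lesssim\sigma$ by Theorem 1.

Let $E$ be an extension operator from $[-r,0]$ that is bounded on $L^2$ and on $H^\beta$. Write $\|v\|_{L^2}^2=\langle v,Ev\rangle$ and split $Ev$ at frequency $N\ge1$. This gives

$$\|v\|_{L^2}\lesssim N^{3/2+2\eta}\sigma+N^{-\beta}.$$

Optimise in $N$ and take $\eta$ small. The last assertion follows from Corollary 1. ∎

Up to $\varepsilon$ this is the long-time rate of Reiß (2002), with $\sigma^2$ in place of $1/T$.

## 6 Rectangular Toeplitz matrices

Proposition 2 tolerates errors of size $e^{-2L}$ in the Fourier coefficients. It therefore applies to inputs without a density, such as random signs.

**Theorem 4.** *Let $(x_j)_{j\in\mathbb Z}$ be i.i.d. real variables with mean zero, variance one and a finite third moment. Let $\mathbf X=(x_{i-j})_{1\le i\le M,\,1\le j\le p}$, where $p/M\to\vartheta\in(0,1)$. There are constants $c,C>0$ such that, with probability tending to one,*

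$$e^{-C\sqrt{\log M}}\le\lambda_{\min}\big(\mathbf X^\top\mathbf X/M\big)\le e^{-c\sqrt{\log M}}.$$

*Proof.* Use Section 3 with $n=1$, $A=[0,a]$ and $B=(0,b)$, where $\vartheta/4<a<b<1/4$. Let $N=4M+O(1)$ be a multiple of $q_1$. For $w\in\mathbb C^p$ put

$$f=N^{-1/2}\sum_{-N/2<j\le N/2}x_j\delta_{j/N},\qquad\nu=\sum_{j=1}^pw_j\delta_{j/N},\qquad h=N^{-1/2}\sum_{i=1}^M(\mathbf Xw)_i\delta_{i/N}.$$

For large $M$, the measure $\nu$ is supported in $A$ and $h=f*\nu$ on $B$. All Fourier coefficients are $N$-periodic. With sums over one period,

$$\sum|\hat\nu|^2=N|w|_2^2,\qquad\sum|\hat h|^2=|\mathbf Xw|_2^2\le\sum|\hat f\hat\nu|^2. \tag{6.1}$$

Symmetrisation and the maximal inequality for sub-Gaussian variables give $\mathbb E\max|\hat f|\lesssim\sqrt{\log N}$. So $\max|\hat f|\le\log N$ with probability tending to one.

*Lower bound.* Let $L=\lceil5\sqrt{\log N}\rceil$ and $0\le k_0<N$. The vector $\hat f|_\Gamma$ lies in a space $V$ as in Lemma 2, where $k^*\in N\mathbb Z$ is nearest to $2k_0$. Its $d=O(L)$ free coordinates are orthogonal linear forms in the $x_j$. They have variance $\frac12$ or $1$, and coefficients bounded by $N^{-1/2}$.

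We have $|\mathbb Ee^{iux_0}|\le e^{-u^2/4}$ near zero. So the joint characteristic function of these coordinates is bounded by $e^{-|\theta|_2^2/8}$ for $|\theta|_2\le N^{1/4}$.

Let $z$ be $\hat f|_\Gamma$ plus $e^{-3L}$ times an independent standard Gaussian vector in $V$. The characteristic function gains the factor $\exp(-e^{-6L}|\theta|_2^2/2)$, whose integral over $|\theta|_2>N^{1/4}$ tends to zero. Thus $z$ has a density bounded by $e^{O(L)}$.

By (3.3) and a union bound, with probability tending to one the assumptions of Proposition 2 hold with $m=1$ at every $k_0$ in a period. Together with (4.2) and periodicity this gives, for all $w$ and $j$,

$$|\hat\nu(j)|\le e^{\lambda L}\sup_k|\hat h(k)|\,\langle k-j\rangle^{-1}.$$

Square and sum over a period. By (6.1) we obtain $N|w|_2^2\lesssim e^{2\lambda L}|\mathbf Xw|_2^2$.

*Upper bound.* Now let $L=\lfloor c_0\sqrt{\log N}\rfloor$, $p'=\lfloor p/L\rfloor$ and $R=\lceil eN/(2p')\rceil\asymp L$. Take $\lfloor\sqrt N\rfloor$ disjoint sets $\Gamma_i=\Gamma(k_i,R)$ inside $(0,N/2)$.

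Choose a smooth function $\chi:\mathbb C\to[0,1]$, supported in the unit disc and equal to one near zero. Put

$$F_i=\prod_{k\in\Gamma_i}\chi(e^L\hat f(k)).$$

For Gaussian $x_j$ the $F_i$ are independent. Their common mean $\pi_L$ is at least $e^{-C'L^2}$, which exceeds $N^{-1/10}$ if $c_0$ is small.

Replace the $x_j$ by Gaussian variables one at a time and use Taylor's formula, as in Lindeberg's method. This changes $\mathbb EF_i$ and $\mathbb EF_iF_{i'}$ by $O(L^3e^{3L}N^{-1/2})=o(\pi_L^2)$. By Chebyshev's inequality, $\sum_iF_i>0$ with probability tending to one. In that case $|\hat f|\le e^{-L}$ on some $\Gamma_i$.

Let $w$ be the $L$-fold convolution of the uniform distribution on $p'$ consecutive integers, shifted into $\{1,\dots,p\}$ and modulated to frequency $k_i$. Then $|\hat\nu|\le|\hat\nu(k_i)|=1$. At cyclic distance $j>R$ from $k_i$,

$$|\hat\nu|\le\Big(\frac N{2p'j}\Big)^L\le e^{-L}(R/j)^L .$$

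By (6.1) we have $N|w|_2^2\ge1$ and $|\mathbf Xw|_2^2\lesssim Le^{-2L}\log^2N$. This proves the upper bound. ∎

## 7 Conclusion

For admissible inputs, a comparison of two volumes decides whether one trajectory identifies a weight. Above the threshold, a finite observation window costs less than any power of the frequency.

Some questions remain open. For $|A|=|B|$ we have injectivity only in the situation of Proposition 3, and no stability estimate. For the same reason Theorem 4 excludes square matrices. The best constant $\gamma$ in (4.1), and its behaviour as $|B|\downarrow|A|$, are not determined here. Finally, Definition 1 has not been verified for equations with state-dependent noise.
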